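\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\En}{\mathcal E}
\newcommand{\sS}{\mathsf S}
\newcommand{\sT}{\mathsf T}
\newcommand{\sX}{\mathsf X}
\newcommand{\sP}{\mathsf P}
\newcommand{\sU}{\mathsf U}
\newcommand{\sV}{\mathsf V}
\newcommand{\op}{\mathrm{op}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\cv}{\rightsquigarrow}

\title{Feature Learning Dynamics in Infinite-Depth ReLU Networks:\\ The Joint Limit under SGD and Adam}
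\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We identify the training dynamics of one-layer ResNets under depth-$\mu$P scaling at large width $n$ and depth $L$, for activations with kinks such as ReLU and for adaptive optimizers such as Adam. Yao, Wu and Gao stated that, for SGD and activations with Lipschitz derivative, the limit taken first in width and then in depth is a forward--backward system with decoupled backward weights. An exact example shows that this statement needs correcting: the coupling caused by weight reuse remains of order one. We construct a system that keeps the coupling, and prove that any fixed number of training steps converges to it as $\min(n,L)\to\infty$, with no relation between $n$ and $L$. Existence of the limit is part of the conclusion, and no covariance matrix is assumed nondegenerate. The proof solves backpropagation forward in depth and approximates the whole training trajectory by a member of a small family of adapted processes.
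\end{abstract}

\section{Introduction}

Large-network limits give a way to describe how features change during training. In width, the maximal update parameterization ($\mu$P) has a rigorous limit at every fixed depth \cite{TP4}. In depth, scaling each residual branch by $1/\sqrt L$, known as depth-$\mu$P, turns the layer index into a continuous time and the initial weights into a Brownian noise \cite{TP6,BNLHP}. After one update, however, every layer depends on the noise in all later layers. The forward pass is then no longer adapted, and the usual estimates for stochastic differential equations do not apply.

Yao, Wu and Gao \cite{YWG} proposed a limit for this model, called neural feature dynamics (NFD), in which the backward weights are independent of the forward ones. Their main theorem \cite[Theorem 5.6]{YWG} asserts convergence to NFD for single-sample SGD, as $n\to\infty$ and then $L\to\infty$. It assumes that $\phi'$ is Lipschitz, that the limit system has a solution, and that its covariance matrices are uniformly positive definite. This leaves out ReLU and adaptive optimizers, and leads to the following question.
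\begin{quote}
\textit{What does the training of a ReLU ResNet, by SGD or Adam, converge to when width and depth grow at arbitrary relative speeds?}
\end{quote}
ReLU creates a specific difficulty. The gates $\phi'(h)$ are discontinuous functions of features that depend on all the weights. If the gate of even one neuron were aligned with the noise it multiplies, that neuron could carry a positive fraction of the squared gradient norm. Averaged estimates on the features do not exclude this. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item \textbf{The coupling survives.} In an example that meets the assumptions of \cite{YWG}, the output after one step is $3/2$ times the value given by NFD (Proposition~\ref{prop:example}).
\item \textbf{A joint limit for ReLU and Adam.} We define the coupled NFD and prove that it exists and is the limit of training as $\min(n,L)\to\infty$ (Theorem~\ref{thm:main}). The theorem covers the activations of \cite{YWG} as well as ReLU, leaky ReLU, the absolute value and hard tanh. No clipping, smoothing or added noise is used in the network.
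\item \textbf{No nondegeneracy assumption.} The convergence proof never inverts a covariance matrix. For single-sample SGD we also show that these matrices are automatically positive definite as long as no update vanishes (Proposition~\ref{prop:nondeg}).
\end{itemize}

\section{Related Work}

\paragraph{Width limits.}
Tensor Programs give the limit at fixed depth \cite{TP3,TP4}, including for entrywise adaptive optimizers \cite{TP4b}, whose formulation we borrow. We describe limiting weight matrices by isonormal Gaussian maps and their adjoints. That description is due to \cite{CCM2} for ResNets with $1/L$ scaling and to \cite{OP} at fixed depth.

\paragraph{Depth limits.}
Hayou and Yang \cite{HY} proved that the width and depth limits commute at initialization. Bordelon et al.\ \cite{BNLHP} derived the depth-$\mu$P training limit by nonrigorous mean-field methods, and predicted that response terms survive in it. Such terms also appear in the sequential limit for linear networks in \cite{TP6}. The closest rigorous result is that of Zhang and Hayou \cite{ZH}. They prove the joint limit during gradient descent for \emph{linear} networks, with rates under gradient clipping, and study nonlinear activations experimentally. With $1/L$ scaling, where the limit is an ODE in depth, joint limits are known for gradient descent \cite{CCM1,CCM2} and for AdamW \cite{GR}.

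\paragraph{Relation to prior work.}
The survival of the coupling is thus anticipated by \cite{BNLHP,TP6}. What we add is a convergence proof for nonsmooth activations and adaptive optimizers, valid for every relation between width and depth. Writing the backward pass as an adapted inverse Jacobian applied to the first-layer gradient appears in \cite{CRX}. Treating an anticipating initial condition through estimates that are uniform in it is classical \cite[Chapter 3]{Nualart}, as are nets and chaining \cite{Vershynin}. The new steps are a chaining argument that controls the gates of every neuron (Appendix~\ref{app:code}) and a proof that the gradient does not concentrate on $o(n)$ neurons (Lemma~\ref{lem:spikes}).

\section{Preliminaries}

\paragraph{Model and training setup.}
On $\R^n$ we use the normalized quantities $\langle y,z\rangle=y^\top z/n$, $\|y\|^2=\langle y,y\rangle$ and $\|y\|_1=\sum_i|y_i|/n$. Matrix norms are the usual ones. The entries of $U\in\R^{n\times d}$, $W_1,\dots,W_L\in\R^{n\times n}$ and $v\in\R^n$ are independent standard Gaussians. Put $X_\ell=W_\ell/\sqrt{nL}$.

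Step $k$ uses a deterministic sample $(x^k,y^k)$ and the current weights $U^k$, $v^k$ and $X^k_\ell=X_\ell+\Delta^k_\ell/L$. With $D^k_\ell=\operatorname{diag}\phi'(h^k_\ell)$, the two passes are
\begin{equation}\label{eq:net}
\begin{aligned}
h^k_0&=U^kx^k/\sqrt d,& h^k_\ell&=h^k_{\ell-1}+X^k_\ell\,\phi(h^k_{\ell-1}),\\
g^k_L&=v^k,& g^k_{\ell-1}&=g^k_\ell+D^k_{\ell-1}(X^k_\ell)^\top g^k_\ell .
\end{aligned}
\end{equation}
We call the diagonal entries of $D^k_\ell$ the gates. The output is $f^k=\langle v^k,h^k_L\rangle$, and $\chi^k=\partial_f\mathcal L(f^k,y^k)$. The optimizer is given by functions $Q_k:\R^k\to\R$, with $Q_0=0$, applied to the past rescaled gradients of each entry:
\begin{equation}\label{eq:update}
\begin{gathered}
(\Delta^k_\ell)_{ii'}=\tfrac1n Q_k\big((\chi^jg^j_{\ell,i}\,\phi(h^j_{\ell-1,i'}))_{j<k}\big),\\
U^k_{ia}=U_{ia}+\tfrac1{\sqrt d}Q_k\big((\chi^jg^j_{0,i}x^j_a)_{j<k}\big),\qquad
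v^k_i=v_i+Q_k\big((\chi^jh^j_{L,i})_{j<k}\big).
\end{gathered}
\end{equation}

\paragraph{SGD and Adam.}
The choice $Q_k(a)=-\eta_c\sum_{j<k}a_j$, with $\eta_c>0$, is \emph{stream SGD} with learning rate $\eta_cn$, exactly as in \cite{YWG}.

Adam \cite{Adam} in the depth-$\mu$P scaling corresponds to $Q_k=-\eta_c\sum_{r=1}^k m_r/(s_r+\epsilon_0)$ with a fixed $\epsilon_0>0$. Here $m_r$ is a weighted mean of the first $r$ arguments, and $s_r$ is their root mean square with positive weights. Since $s_r$ is a norm and $|m_r|\le Cs_r$, this $Q_k$ is bounded and Lipschitz. A mini-batch is a group of consecutive steps whose arguments enter $Q_k$ only through their average, once the group is complete. A test input is a step whose argument is ignored.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}[leftmargin=*]
\item $\phi$ is Lipschitz. There is a finite set $Z$ of \emph{kinks} such that $\phi'$ exists and is Lipschitz on each component of $\R\setminus Z$. At a kink, $\phi'$ denotes the left derivative. Each $Q_k$ is Lipschitz with $Q_k(0)=0$, and $\partial_f\mathcal L$ is continuous in $f$.
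\item One of the following holds:
\begin{enumerate}
\item the optimizer is stream SGD and the inputs are nonzero;
\item each $Q_k$ is bounded, the inputs are nonzero, and $\phi(z)\ne0$ for all large $z$;
\item $Z=\emptyset$.
\end{enumerate}
\end{enumerate}
\end{assumption}
ReLU with stream SGD falls under (a), and ReLU with mini-batch Adam under (b). The setting of \cite{YWG} falls under (c).

\section{Forward--Backward Coupling at Infinite Depth}

In the NFD of \cite{YWG}, the features after one SGD step satisfy
\begin{equation}\label{eq:old}
H^1_t=H^1_0+W^1_t+a\int_0^t\E[\phi(H^0_s)\phi(H^1_s)]\,G^0_s\,ds,\qquad a=-\eta_c\,\partial_f\mathcal L(0,y^0).
\end{equation}
Here $d\langle W^i,W^j\rangle_t=\E[\phi(H^i_t)\phi(H^j_t)]\,dt$, and $G^0$ is driven by an independent Brownian motion. The following example is computed in Appendix~\ref{app:example}, independently of our main theorem.

\begin{proposition}[The decoupled system is not the limit]\label{prop:example}
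Take $d=1$, $x^k=1$, $\phi(z)=z$, the logistic loss $\log(1+e^{-f})$ and stream SGD, so that $a=\eta_c/2$. As $n\to\infty$ and then $L\to\infty$, the output $f^1$ converges in probability to $3ea$. The NFD of \cite{YWG} gives $2ea$.
\end{proposition}

The discrepancy comes from the width limit in \cite[Proposition 5.2]{YWG}. There the vector $W_\ell^\top g^0_\ell$ is followed only through the update of layer $\ell-1$, which gives a term of order $L^{-2}$. The skip connections also carry this vector into the updates of all earlier layers and of $U$. Together these give a term of order $L^{-1}$ per layer, the same order as the SGD drift.

\section{Coupled Neural Feature Dynamics}

\paragraph{The limiting weights.}
Let $\Omega=\R^{\mathbb N}$ carry the standard Gaussian product measure, and let $\mathcal H=L^2(\Omega)$. By separability, there is a linear isometry from $\R^{d+1}\oplus L^2([0,1];\mathcal H)\oplus L^2([0,1];\mathcal H)$ into the closed span of the coordinate functions. It provides a standard Gaussian vector $(\sU,\sV)\in\mathcal H^d\times\mathcal H$ and two isometries $\sS,\sT:L^2([0,1];\mathcal H)\to\mathcal H$. The vector and the two ranges are independent Gaussian families. For an interval $I$, define an operator on $\mathcal H$ and its adjoint by
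\begin{equation}\label{eq:X}
\sX_IY=\sS(1_IY)+\int_I(\sT^*Y)_t\,dt,\qquad
\sX_I^*Y=\sT(1_IY)+\int_I(\sS^*Y)_t\,dt .
\end{equation}
This is the limit of $X_I=\sum_{\ell/L\in I}X_\ell$. In each formula the first term is Gaussian noise and the second is the effect of weight reuse.

For a power of two $N$, let $\pi_N$ be the partition of $(0,1]$ into $N$ equal cells. Put $\phi'_N(z)=N^{1/8}\big(\phi(z+N^{-1/8})-\phi(z)\big)$. We call an interval $(s,t]$ dyadic if its endpoints are dyadic rationals.

\begin{definition}[Coupled NFD]\label{def:nfd}
Suppose the steps $j<k$ have been defined. Let $\Gamma^k_t$ be the integral operator on $\mathcal H$ with kernel $Q_k\big((\mathring\chi^jG^j_t(\omega)\phi(H^j_t(\omega')))_{j<k}\big)$, and let $\sX^k_I=\sX_I+\int_I\Gamma^k_t\,dt$. Step $k$ is the system
\[
dH^k_t=d\sX^k_t\,\phi(H^k_t),\qquad -dG^k_t=\phi'(H^k_t)\,(d\sX^k_t)^*G^k_t,
\]
\[
H^k_0=\frac{\sU\cdot x^k}{\sqrt d}+\frac1d\sum_{a=1}^dx^k_a\,Q_k\big((\mathring\chi^jG^j_0x^j_a)_{j<k}\big),\qquad
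G^k_1=\sV+Q_k\big((\mathring\chi^jH^j_1)_{j<k}\big),
\]
with $\mathring f^k=\E[G^k_1H^k_1]$ and $\mathring\chi^k=\partial_f\mathcal L(\mathring f^k,y^k)$. The differential equations mean that $H^k$ and $G^k$ are continuous paths in $\mathcal H$ and are the limits, uniformly over grid points as $N\to\infty$, of the Euler schemes
\[
H_t=H_s+\sX^k_{(s,t]}\phi(H_s),\qquad G_s=G_t+\sP^k_{(s,t]}G_t,\qquad (s,t]\in\pi_N .
\]
Here, for a dyadic interval $I$,
\begin{equation}\label{eq:P}
\sP^k_IY=\lim_{M\to\infty}\ \sum_{(s,t]\in\pi_M,\ (s,t]\subset I}\phi'_M(H^k_s)\,(\sX^k_{(s,t]})^*Y\qquad\text{in }L^1(\Omega).
\end{equation}
\end{definition}

The definition has at most one solution. Its forward equation reads
\[
H^k_t=H^k_0+\sS\big(1_{[0,t]}\phi(H^k)\big)+\int_0^t\Gamma^k_s\phi(H^k_s)\,ds+\mathcal C^k_t,
\]
where $\mathcal C^k$ collects the terms containing $\sT^*$. For SGD, the second and third terms are the Brownian motion and the drift of \cite{YWG}. The decoupled NFD is what remains when $\sT^*$ and $\sS^*$ are deleted from \eqref{eq:X}.

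\begin{theorem}[Joint convergence to the coupled NFD]\label{thm:main}
Under Assumption~\ref{ass}, all the limits needed in Definition~\ref{def:nfd} exist and belong to $\mathcal H$, for every $k$. Fix $K$ and let $\min(n,L)\to\infty$ in any manner. Then the following hold in probability.
\begin{enumerate}[leftmargin=*]
\item $f^k\to\mathring f^k$ for every $k\le K$.
\item For any $t_1,\dots,t_r\in[0,1]$, the empirical law over $i\in[n]$ of $\big(h^k_{\lfloor t_qL\rfloor,i},\,g^k_{\lfloor t_qL\rfloor,i}\big)_{k\le K,\,q\le r}$ converges in the Wasserstein distance $W_2$ to the law of $(H^k_{t_q},G^k_{t_q})_{k\le K,\,q\le r}$.
\item For $j,k\le K$, uniformly in $\ell$,
\[
\langle\phi(h^j_\ell),\phi(h^k_\ell)\rangle-\E[\phi(H^j_{\ell/L})\phi(H^k_{\ell/L})]\to0,\qquad
\langle g^j_\ell,g^k_\ell\rangle-\E[G^j_{\ell/L}G^k_{\ell/L}]\to0 .
\]
\end{enumerate}
\end{theorem}

In particular, the order of the width and depth limits does not matter. Part 2 of Assumption~\ref{ass} is used only to ensure that, when there are kinks, $\phi(H^k_0)$ is not almost surely zero. The theorem holds for any Lipschitz rules $Q_k$ with that property. In case (b) the property is immediate, because $H^k_0$ is a nondegenerate Gaussian plus a bounded variable. In case (a) it is part of the next result, which is proved in Appendix~\ref{app:nondeg}.

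\begin{proposition}[Automatic nondegeneracy]\label{prop:nondeg}
Assume part 1 of Assumption~\ref{ass}, and consider stream SGD with nonzero inputs and nonconstant $\phi$. Then $\phi(H^k_0)\ne0$ in $\mathcal H$ for every $k$. If $\mathring\chi^0,\dots,\mathring\chi^{k-1}$ are nonzero, the Gram matrices of $(\phi(H^j_t))_{j\le k}$ and of $(G^j_t)_{j\le k}$ are positive definite, uniformly in $t\in[0,1]$.
\end{proposition}

\paragraph{Outline of the proof.}
For large $L$, the backward recursion in \eqref{eq:net} can be solved for $g^k_\ell$ in terms of $g^k_{\ell-1}$. The training history up to layer $\ell$ is therefore a function of $X_1,\dots,X_\ell$ and of the $O(n)$ numbers $(h^j_0,g^j_0,\chi^j)_j$. We round these numbers and record a sparse list of corrections to the gates. This gives $e^{Cn\lambda}$ adapted processes, one of which is within $e^{-c\lambda}$ of the true trajectory (Appendix~\ref{app:code}).

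Martingale estimates hold for all these processes at once, at the cost of a factor $e^{C\sqrt\lambda}$ (Appendix~\ref{app:tools}). This factor is much smaller than $e^{c\lambda}$. We can then compare the network with Euler schemes on a fixed number of cells, to which the fixed-depth theory applies (Appendix~\ref{app:conv}).

\section{Conclusions}

Under depth-$\mu$P, the training of one-layer ResNets has a single limit in width and depth, also for ReLU and for Adam. Weight reuse contributes to this limit at the same order as the gradient updates.

\paragraph{Limitations.}
The theorem gives no rate of convergence. The number of steps is fixed, the initialization is Gaussian, and Adam's stabilizer $\epsilon_0$ is positive on the scale of the rescaled gradients. For activations with kinks and unbounded rules other than stream SGD, the condition $\phi(H^k_0)\neq0$ has to be checked. Solutions are understood in the sense of Definition~\ref{def:nfd}, and we do not claim uniqueness for weaker notions of solution.

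\paragraph{Future directions.}
It would be useful to find the rate for ReLU, and to let the number of steps grow as the learning rate decreases.

\appendix

\section{Useful Gaussian Estimates}\label{app:tools}

\paragraph{Conventions.}
The pair $(n,L)$ runs along an arbitrary sequence with $\min(n,L)\to\infty$, and ``w.h.p.'' means with probability tending to one. Constants $C,c>0$ may depend on $\phi$, the data, the optimizer, the step $k$ and the bound $R$ in force. They do not depend on $n$, $L$, or the parameters $E,\lambda,\varepsilon,\delta,N$ below.

Adapted and predictable refer to the filtration $\mathcal F_\ell=\sigma(X_1,\dots,X_\ell)$. The standard bound $\PP(\|W_\ell\|_\op>2\sqrt n+t)\le e^{-t^2/2}$ shows that the event
\[
\Omega_0=\{\max\nolimits_\ell\|X_\ell\|_\op\le L^{-1/4}\}
\]
holds w.h.p. We say that an implication holds \emph{outside probability $p$} if the event that $\Omega_0$ and its hypotheses hold while its conclusion fails has probability at most $p$. To prove such a statement, we may set a predictable integrand to zero once its assumed bound fails.

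\paragraph{Blocks and energy.}
Let $L'$ be the least power of two with $L'\ge L$. For a power of two $N\le L'$, the \emph{$N$-blocks} are the nonempty sets $[qL'/N,(q+1)L'/N)\cap\{0,\dots,L-1\}$ with $q$ an integer. There are at most $N$ of them, each has at most $2L/N$ elements, and at most one is incomplete. Block resolutions such as $N_i$ and $M_i$ are always powers of two.

For a scalar path $(y_\ell)_{0\le\ell\le L}$, let $\osc_Iy$ be its oscillation over the block $I$ together with the next index. Put $\En_N(y)=N\sum_I(\osc_Iy)^2$, where the sum is over $N$-blocks. Then $\sqrt{\En_N}$ is a seminorm. For a path in $\R^n$ with coordinate paths $y_i$, define a norm by
\[
\tn y^2=\max_{N_1,\dots,N_n}\frac{\sum_i\big(y_{0,i}^2+\En_{N_i}(y_i)\big)}{\sum_iN_i}.
\]
For every $S\subset[n]$ and every scalar sequence $b$, we have
\begin{equation}\label{eq:basic}
\begin{gathered}
\big\|\max\nolimits_\ell|y_\ell|\big\|\le2\tn y,\qquad
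\sum_{i\in S}\En_{N_i}(y_i)\le\tn y^2\Big(n+\sum_{i\in S}N_i\Big),\\
\En_N\Big(\ell\mapsto\frac1L\sum_{m\le\ell}b_m\Big)\le\frac2L\sum_mb_m^2 .
\end{gathered}
\end{equation}
The maximum in the first bound is coordinatewise, and the last bound is Cauchy--Schwarz. The \emph{H\"older constant} of a path is $\max_{s<t}\|y_t-y_s\|\,(L/(t-s))^{1/3}$.

\begin{lemma}[Martingale bounds]\label{lem:mart}
Let $Y_\ell=\sum_{m\le\ell}X_my_m$ with $y$ predictable, and let $E\ge1$ and $\sigma>0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Outside probability $e^{-nE}$: if $\frac1L\sum_m\|y_m\|^2\le\sigma^2$, then $\max_\ell\|Y_\ell\|\le C\sigma\sqrt E$.
\item Fix $S\subset[n]$ and $u>0$. Outside probability $e^{-u}$: if $\max_m\|y_m\|\le\sigma$, then for all $S'\subset S$ and all $(N_i)$,
\[
\textstyle\sum_{i\in S'}\En_{N_i}(Y_i)\le C\sigma^2\big(u+|S|+\sum_{i\in S'}N_i\big).
\]
\item Outside probability $e^{-nE}$: if $\max_m\|y_m\|\le\sigma$, then $\tn Y$ and the H\"older constant of $Y$ are at most $C\sigma\sqrt E$.
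\end{enumerate}
\end{lemma}

\begin{proof}
We may take $\sigma=1$. For $\|p\|=1$, the martingale $\langle p,Y_\ell\rangle$ has conditionally Gaussian increments with total variance at most $1/n$. The exponential maximal inequality and a $\frac12$-net of the sphere of size $5^n$ give (a).

For (b), add $\sqrt{(1-\|y_m\|^2)/L}\,\zeta_m$ to the $m$th increment, where the $\zeta_m$ are new independent standard Gaussian vectors. The result $\beta$ has independent $\mathcal N(0,\mathrm{Id}/L)$ increments, and $\E[\beta\mid\mathcal F_L]=Y$. The variables $N_i(\osc_I\beta_i)^2$ are independent and uniformly subexponential. By Jensen's inequality, for a small $c$,
\[
\E e^{c\sum_{S'}\En_{N_i}(Y_i)}\le\E e^{c\sum_{S'}\En_{N_i}(\beta_i)}\le e^{\sum_{S'}N_i}.
\]
So a given choice of $S'$ and $(N_i)$ fails with probability at most $e^{-u-|S|-\sum_{S'}N_i}$. The sum over all choices is at most $e^{-u}$.

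The bound on $\tn Y$ in (c) is (b) with $S=[n]$. For the H\"older bound, apply (a) to each $2^q$-block with $E+2q+1$ in place of $E$, and write any interval of layers as a union of blocks with at most two of each size.
\end{proof}

\begin{lemma}[Growth]\label{lem:growth}
Let $z_\ell=z_0+\sum_{m\le\ell}(X_my_m+b_m/L)$ be adapted, with $y$ predictable. Let $\nu\geq0$ be adapted, with $\nu_0>0$ and $|\nu_t-\nu_s|\le R\max_{s\le\ell\le t}\|z_\ell-z_s\|$ for $s<t$. Let $E\ge1$, and let $L$ be large in terms of $R$. Outside probability $e^{-nE}$: if $\|y_\ell\|,\|b_\ell\|\le R\nu_{\ell-1}$ for all $\ell$, then $\max_\ell|\log(\nu_\ell/\nu_0)|\le C\sqrt E$.
\end{lemma}

\begin{proof}
On $\Omega_0$, one layer changes $\log\nu$ by at most $1$. Cut the path at the successive stopping times at which $\log\nu$ has moved by at least $1$ since the previous cut. Each move has size at most $2$.

A move starting at $\tau$ requires $z$ to travel a distance $\nu_\tau/(2R)$, and during it $\|y\|,\|b\|\le eR\nu_\tau$. If it lasts at most $L/q$ layers with $q\ge C$, the drift covers at most half of this distance. By the proof of Lemma~\ref{lem:mart}(a), such a short move has conditional probability at most $e^{-cnq}$. Among $2q$ moves, at least $q$ are short. So $2q$ moves occur with probability at most $4^qe^{-cnq^2}$. Take $q=\lceil C\sqrt E\rceil$.
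\end{proof}

\begin{corollary}[Stability]\label{cor:stab}
Let $z_\ell=F_\ell+\sum_{m\le\ell}(X_my_m+b_m/L)$, with $F,b$ adapted and $y$ predictable. Outside probability $e^{-nE}$: if $\max_\ell\|F_\ell\|\le\delta$ and $\|y_\ell\|,\|b_\ell\|\le R\max_{m<\ell}\|z_m\|$, then $\max_\ell\|z_\ell\|+\tn{z-F}\le e^{C\sqrt E}\delta$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:growth} to $z-F$ with $\nu_\ell=\delta+\max_{m\le\ell}\|z_m-F_m\|$. Then use Lemma~\ref{lem:mart}(c) and \eqref{eq:basic}.
\end{proof}

\paragraph{Time spent near a kink.}
Fix a small $\varepsilon>0$. A scalar path is \emph{$N$-spread} if, on all but at most $4\varepsilon N$ of its $N$-blocks, no interval of length $\varepsilon^5/\sqrt N$ contains more than a fraction $\varepsilon$ of its values. Adding a path that is constant on $N$-blocks preserves this property. An $N$-spread path is within $\varepsilon^5/(2\sqrt N)$ of $Z$ on at most $C\varepsilon L$ layers.

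\begin{lemma}[Spreading]\label{lem:spread}
Let $\beta$ have independent $\mathcal N(0,\mathrm{Id}/L)$ increments in $\R^n$. Fix $S\subset[n]$ and $u>0$, and let $\varepsilon$ be small in terms of $R$. Outside probability $e^{-u}$, the following holds for all paths $h_\ell=r_\ell+\sum_{m\le\ell}\sigma_m(\beta_m-\beta_{m-1})$ with scalars $\sigma_m\ge1/R$. Suppose that $S'\subset S$ and that, for each $i\in S'$, we have $\varepsilon^{-2}\le N_i\le\varepsilon^5L$, the coefficient $\sigma$ changes inside at most $\varepsilon N_i$ of the $N_i$-blocks, and $h_i$ is not $N_i$-spread. Then
\[
\sum_{i\in S'}N_i\le\frac{2(u+|S|)}\varepsilon+\varepsilon^{-11}\sum_{i\in S'}\En_{N_i}(r_i).
\]
\end{lemma}

\begin{proof}
A complete $N$-block has $b=L'/N\ge\varepsilon^{-5}$ elements. Call it \emph{thick} for $i$ if some interval of length $\varepsilon^4/\sqrt N$ contains more than $\varepsilon b$ of the values of $\beta_i$ on it. The expected number of pairs $(\ell,m)$ in the block with $|\beta_{\ell,i}-\beta_{m,i}|\le\varepsilon^4/\sqrt N$ is at most
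\[
b+Cb\sum_{q=1}^b\varepsilon^4\sqrt{b/q}\le C\varepsilon^4b^2 .
\]
So a block is thick with probability at most $C\varepsilon^2$, independently over blocks and coordinates. Coordinate $i$ therefore has more than $\varepsilon N_i$ thick blocks with probability at most $e^{-\varepsilon N_i}$. Since $\sum_{N\ge\varepsilon^{-2}}e^{-\varepsilon N/2}\le1$, a union bound shows that, outside probability $e^{-u}$, every collection of such coordinates in $S$ has $\sum N_i\le2(u+|S|)/\varepsilon$.

Now take a complete block that is not thick, on which $\sigma$ is constant and $\osc r_i\le\varepsilon^5/\sqrt{N_i}$. It satisfies the condition in the definition of spread, because $2R\varepsilon^5\le\varepsilon^4$. Hence each remaining $i\in S'$ has more than $\varepsilon N_i$ blocks with $\osc r_i>\varepsilon^5/\sqrt{N_i}$. This gives $\En_{N_i}(r_i)\ge\varepsilon^{11}N_i$.
\end{proof}

\section{The One-Step Example}\label{app:example}

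\begin{proof}[Proof of Proposition~\ref{prop:example}]
Fix $L$. Put $q=1+1/L$ and $J_{m,\ell}=(\mathrm{Id}+X_\ell)\cdots(\mathrm{Id}+X_{m+1})$, so that $g^0_m=J_{m,L}^\top v$. As $n\to\infty$, we have $f^0\to0$, $\|h^0_\ell\|^2\to q^\ell$ and $\|g^0_m\|^2\to q^{L-m}$. With $a_n=-\eta_c\chi^0\to a$, the second forward pass is
\[
h^1_\ell=h^0_\ell+a_nJ_{0,\ell}\,g^0_0+\frac{a_n}L\sum_{m=1}^\ell\langle h^0_{m-1},h^1_{m-1}\rangle\,J_{m,\ell}\,g^0_m .
\]
The vector $v$ is independent of $U$ and the $X_m$, and the operator norms are bounded w.h.p. Hence $\langle h^0_\ell,J_{m,\ell}g^0_m\rangle\to0$. By induction on $\ell$, it follows that $\langle h^0_\ell,h^1_\ell\rangle\to q^\ell$. Since $\langle v,J_{m,L}g^0_m\rangle=\|g^0_m\|^2$, we obtain
\[
f^1=\langle v+a_nh^0_L,h^1_L\rangle\to a\,(q^L+q^{L-1}+q^L).
\]
This tends to $3ea$ as $L\to\infty$. The middle term comes from the hidden layers, and agrees with the one-step limit in \cite{ZH}.

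In the decoupled system \eqref{eq:old}, $H^1_0=H^0_0+aG^0_0$ and $G^1_1=G^0_1+aH^0_1$. The centered process $G^0$ is independent of $(H^0,W^1)$, and $\E[G^0_1G^0_t]=1$. So $\Sigma_t=\E[H^0_tH^1_t]$ solves $\Sigma_t=1+\int_0^t\Sigma_s\,ds$, that is, $\Sigma_t=e^t$. Therefore
\[
\E[G^1_1H^1_1]=a+a(e-1)+ae=2ea.\qedhere
\]
\end{proof}

The boundary coefficient in $H^k_0$ is written as $\Sigma_0^{(i,k)}$ in the definition in \cite{YWG} and as $x^i\cdot x^k/d$ in its derivation there. We follow the latter, and both equal $1$ in the computation above. The example meets the assumptions of \cite{YWG}. Given the earlier steps, each decoupled equation is a linear Volterra equation in $\mathcal H$, which Picard iteration solves. The logistic loss has no critical point, so the argument of Appendix~\ref{app:nondeg} gives nondegeneracy at every horizon.

\section{Adapted Approximation of the Training Trajectory}\label{app:code}

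We use two hypotheses, which Appendix~\ref{app:conv} verifies by induction.
\begin{itemize}[leftmargin=3em]
\item[$(\mathrm H_k)$] There is $R$ such that, w.h.p., $\|h^k_0\|\le R$ and, for all $j<k$ and all $\ell$, we have $\|h^j_\ell\|,\|g^j_\ell\|,|\chi^j|\le R$. If $Z\ne\emptyset$, we also have $\|\phi(h^j_\ell)\|\ge1/R$.
\item[$(\mathrm H_k^+)$] In addition, the bounds on $h^j_\ell$ and $\phi(h^j_\ell)$ hold for $j=k$.
\end{itemize}
By \eqref{eq:update}, $\Delta^k_\ell$ is bounded and Lipschitz in Frobenius norm on bounded sets of $(\chi^j,g^j_\ell,h^j_{\ell-1})_{j<k}$.

We identify $(s,t]$ with the layers $\lfloor sL\rfloor<\ell\le\lfloor tL\rfloor$. A \emph{partition} $\pi$ divides a dyadic interval either into finitely many dyadic intervals or into single layers. Let $\pi(\ell)$ be the layer at the left endpoint of the cell containing $\ell$. Omitting the step index on $h$ and $D$, define
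\[
h^\pi_\ell=h^\pi_{\ell-1}+X^k_\ell\,\phi(h^\pi_{\pi(\ell)}),\qquad
J^\pi_\ell=J^\pi_{\ell-1}+X^k_\ell D_{\ell-1}J^\pi_{\pi(\ell)} .
\]
The path $h^\pi$ is used for partitions of $(0,1]$ and starts from $h_0$. The path $J^\pi$ starts from the identity at the left end of its interval. The partition into single layers gives $h$ itself and the Jacobians $J_{s,\ell}$, which satisfy $g_s=J_{s,\ell}^\top g_\ell$. For a sequence of diagonal matrices put
\[
|D|_*^2=\max_i\frac1L\sum_{\ell<L}(D_\ell)_{ii}^2 .
\]

\begin{proposition}\label{prop:code}
Assume $(\mathrm H_k)$. There are $C,c,\lambda_0$ with the following property. For each power of three $\lambda\ge\lambda_0$, there is a deterministic family of at most $e^{Cn\lambda}$ adapted processes $(\tilde h,\tilde\Delta)$, each solving the forward recursion with weights $\tilde X_\ell=X_\ell+\tilde\Delta_\ell/L$. For any fixed finite set of partitions, w.h.p.\ some member of the family satisfies, for each $\pi$ in the set,
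\[
\max\nolimits_\ell\|\Delta^k_\ell-\tilde\Delta_\ell\|_F+\tn{h^k-\tilde h}+\tn{h^\pi-\tilde h^\pi}\le e^{-c\lambda}.
\]
Under $(\mathrm H^+_k)$, the members also carry adapted diagonal matrices $\tilde D_\ell$ bounded by $\sup|\phi'|$, and the same member satisfies
\[
|D^k-\tilde D|_*+\max\nolimits_\ell\|J^\pi_\ell-\tilde J^\pi_\ell\|_\op\le e^{-c\lambda}.
\]
\end{proposition}

\begin{proof}
We give the proof under $(\mathrm H_k^+)$. Under $(\mathrm H_k)$, omit everything that concerns the gates and Jacobians of step $k$. If $Z=\emptyset$, omit everything that concerns spreading and bits.

\paragraph{Step 1: Codes.}
For small $\varepsilon$, let $\mathcal A(\varepsilon)$ be the set of pairs $(M,o)$ such that:
\begin{itemize}[leftmargin=*]
\item $M=(M_i)_{i\le n}$ is a vector of resolutions with $\sum_{i:M_i>1}M_i\le\varepsilon n$;
\item $o_i$ is a scalar path, constant on $M_i$-blocks, with values in $a_i\mathbb Z$, where $a_i=\varepsilon^{100}/\sqrt{M_i}$;
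\item $\sum_i\big(|o_{0,i}|+\text{total variation of }o_i\big)/a_i\le5\varepsilon n$.
\end{itemize}
Such a pair is determined by two integer vectors, each of length at most $2n$ and with absolute sum at most $5\varepsilon n$. Hence $\log|\mathcal A(\varepsilon)|\le Cn\varepsilon\log(1/\varepsilon)$.

We use levels $\lambda_0\le\lambda\le\lambda_*$ that are powers of three, where $\lambda_*=\lambda_*(n,L)\ge L$ is chosen in Step 3. At level $\lambda$, put
\[
\varepsilon_j=\exp(-\lambda/1600^{j+1}),\qquad\theta_j=\varepsilon_j^{70}/\sqrt L,
\]
and let $B_j$ be the power of two in $[\varepsilon_j^{-40},2\varepsilon_j^{-40})$. A \emph{code} at level $\lambda$ consists of:
\begin{enumerate}[leftmargin=*]
\item values of $h^j_0$ for $j\le k$, and of $g^j_0,\chi^j$ for $j<k$, from fixed $e^{-\lambda}$-nets of the balls of radius $R$;
\item for each $j\le k$ and each $r\ge0$ with $3^r\lambda\le\lambda_*$, a pair in $\mathcal A(\varepsilon_j^{3^r})$;
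\item for each $j\le k$, a string of $\lceil C_jn\lambda\rceil$ bits.
\end{enumerate}
In item 2, let $o^j$ be the sum of the paths, called the \emph{offset}, and let $M^j$ be the resolution vector for $r=0$. We require $o^j_i$ to be constant on $M^j_i$-blocks. Item 2 has at most $e^n$ possibilities when $\lambda_0$ is large. So there are at most $e^{Cn\lambda}$ codes, whatever the value of $\lambda_*$.

A code defines an adapted process as follows. At layer $\ell$, for $j=0,1,\dots$ in turn, compute $\Delta^j_\ell$ by \eqref{eq:update} and $h^j_\ell$ by \eqref{eq:net}, and for $j<k$ put
\[
g^j_\ell=\big(\mathrm{Id}+D^j_{\ell-1}(X^j_\ell)^\top\big)^{-1}g^j_{\ell-1}.
\]
If an inverse does not exist, use the identity in its place. To define the gates, let $z=h^j_{\ell,i}+o^j_{\ell,i}$ and $O^j=\{i:B_jM^j_i>\varepsilon_j^5L\}$. The gate at $(\ell,i)$ is $\phi'(z)$, unless $i\in O^j$ and $z$ is within $\theta_j$ of $Z$. In that case it is $\phi'(z\pm2\theta_j)$, with the sign given by the next unread bit, or $+$ if none is left. Bits are read in order of $\ell$ and then of $i$.

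When $z$ is within $\theta_j$ of a kink, the points $z\pm2\theta_j$ lie on opposite sides of it. This gives the following fact.
\begin{itemize}
\item[$(\ast)$] If $i\in O^j$ and $|z-z^\circ|\le\theta_j$, the bit, if one is read, can be chosen so that the gate is within $C\theta_j$ of $\phi'(z^\circ)$.
\end{itemize}

\paragraph{Step 2: Estimates for all codes.}
We apply Appendix~\ref{app:tools} with $E=C\lambda$. The constant is large enough to allow a union bound over all codes at levels $\lambda$ and $3\lambda$, all pairs of them, and nets of unit vectors of mesh $e^{-\lambda}$. The total failure probability at level $\lambda$ is then $O(e^{-n\lambda})$. We write $A$ for any factor of the form $e^{C\sqrt\lambda}$. Taking $\lambda_0$ large makes every such factor below at most $\varepsilon_k^{-1/4}$.

Consider step $j$ of a code whose earlier steps obey the bounds of $(\mathrm H_j)$ with $2R$. Lemmas~\ref{lem:growth} and \ref{lem:mart} show that $h$, $h^\pi$ and $J^\pi p$, for $\|p\|=1$, have norm $\tn\cdot$ and H\"older constant at most $A$. The bounds on $J^\pi p$ pass from a net to all $p$ by linearity. Lemma~\ref{lem:growth} with $\nu_\ell=\|J_{0,\ell}p\|$ gives $\|J_{0,\ell}p\|\ge1/A$ on the net of mesh $e^{-\lambda}$. Hence also $\|J_{0,\ell}^{-1}\|_\op\le A$.

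Suppose moreover that $\|\phi(h_\ell)\|\ge1/(2R)$ for all $\ell$. Let $\varepsilon\le1/A$, and let $B$ be the power of two in $[\varepsilon^{-40},2\varepsilon^{-40})$. We claim that, for all $S'\subset[n]$ and $(N_i)$,
\begin{equation}\label{eq:spread}
\text{if $B\le N_i\le\varepsilon^5L$ and $h_i$ is not $N_i$-spread for each $i\in S'$, then }\sum_{i\in S'}N_i\le C\varepsilon^{-13}n.
\end{equation}
Let $\bar x_m$ be the value of $\phi(h)$ at the start of the $B$-block containing $m-1$. Write $h_\ell=r_\ell+\sum_{m\le\ell}X_m\bar x_m$. The vectors $X_m\bar x_m/\|\bar x_m\|$ are independent $\mathcal N(0,\mathrm{Id}/L)$, where a fixed unit vector is used if $\bar x_m=0$. The H\"older bound, Lemma~\ref{lem:mart}(c) and \eqref{eq:basic} give
\[
\sum_{S'}\En_{N_i}(r_i)\le A^2B^{-2/3}\Big(n+\sum_{S'}N_i\Big)+A^2n .
\]
Since $\varepsilon^{-11}A^2B^{-2/3}\le\frac12$, Lemma~\ref{lem:spread} gives \eqref{eq:spread}.

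\paragraph{Step 3: The finest level.}
Fix $(n,L)$, and work on $\Omega_0$ and the event in $(\mathrm H^+_k)$. At level $\lambda_*$, round the true initial data and take $M_i^j=1$ and $o^j=0$. If $\lambda_*$ is large, then $O^j=[n]$ and each string has at least $nL$ bits.

We proceed by induction on $j$, with Lipschitz constants $C(n,L)$ that do not depend on $\lambda_*$. The coordinatewise error in $h^j$ is at most $C(n,L)\varepsilon_{j-1}^{70}$, or $C(n,L)e^{-\lambda_*}$ if $j=0$. This is at most $\theta_j$ for large $\lambda_*$. By $(\ast)$, the true gates can be matched within $C\theta_j$. So the errors in the Jacobians and in $g^j$ are at most $C(n,L)\varepsilon_j^{70}$. For a large deterministic $\lambda_*$, all errors are at most $\varepsilon_k$.

\paragraph{Step 4: From level $3\lambda$ to level $\lambda$.}
Suppose that a code at level $3\lambda$ is close enough to the true trajectory to obey the bounds of $(\mathrm H_k^+)$ with $3R/2$. We construct a code at level $\lambda$, whose quantities are marked by primes. First round the initial data to the coarser nets. Then treat $j=0,\dots,k$ in turn. Write $\varepsilon,\theta,B$ for $\varepsilon_j,\theta_j,B_j$, and omit the index $j$. Assume that the initial data, and the features and gradients of the earlier steps, differ by at most $\varepsilon^{400}$ between the two codes.

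\emph{(a) Features.} The difference $y=h-h'$ has the form required by Corollary~\ref{cor:stab}, with $F_\ell=y_0+\frac1L\sum_{m\le\ell}(\Delta_m-\Delta'_m)\phi(h'_{m-1})$. Thus
\[
\tn y\le A\varepsilon^{400}\le\varepsilon^{200}.
\]
The same bound holds for $h^\pi-h'^{\pi}$.

\emph{(b) Offsets.} Say that coordinate $i$ \emph{accepts} a resolution $N$ if both of the following hold:
\begin{enumerate}[label=(\roman*)]
\item $N=L'$, or at most $\varepsilon N$ of the $N$-blocks have $\osc y_i>\varepsilon^{100}/\sqrt N$;
\item $BN>\varepsilon^5L$, or $h_i$ is $BN$-spread.
\end{enumerate}
The resolution $L'$ is always accepted. Let $M'_i$ be the least accepted resolution that is at least $M_i$. If $M'_i>M_i$, then $N_i=M'_i/2$ is rejected.

If $N_i$ violates (i), then $\En_{N_i}(y_i)\ge\varepsilon^{201}N_i$. By \eqref{eq:basic}, these $N_i$ sum to at most $2\varepsilon^{199}n$. By \eqref{eq:spread}, the $N_i$ that violate (ii) sum to at most $C\varepsilon^{-13}n/B\le C\varepsilon^{27}n$. Hence
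\[
\sum_{i:M'_i>1}M'_i\le\varepsilon^3n+C\varepsilon^{27}n\le\varepsilon n .
\]

Put $a_i=\varepsilon^{100}/\sqrt{M'_i}$. On each $M'_i$-block, let $\hat o_i$ be the first value of $y_i$ on the block, rounded to the nearest point of $a_i\mathbb Z$. If $M'_i=1$, then $|\hat o_{0,i}|/a_i\le4\varepsilon^{-200}y_{0,i}^2$. If $M'_i>1$, then $|\hat o_{0,i}|$ plus the total variation of $\hat o_i$, divided by $a_i$, is at most $4M'_i+\varepsilon^{-200}\big(y_{0,i}^2+\En_{M'_i}(y_i)\big)$. The sum over $i$ is at most $5\varepsilon n$, so $(M',\hat o)\in\mathcal A(\varepsilon)$. Add this pair to those of the finer code. The new offset is $o'=o+\hat o$.

\emph{(c) Gates.} Let $z=h+o$ and $z'=h'+o'=z-y+\hat o$. Each gate of the finer code equals $\phi'(z^\circ)$ for some $z^\circ$ within $2\varepsilon^{210}/\sqrt L\le a_i$ of $z_{\ell,i}$. By (i), $|z'_{\ell,i}-z_{\ell,i}|\le2a_i$ on all but $2\varepsilon L$ layers.

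If $i\in O'$, then $3a_i\le\theta$, and we choose the bits by $(\ast)$. If $i\notin O'$, then $z_i$ is $BM'_i$-spread by (ii). So on all but $C\varepsilon L$ layers, $z_i$ is farther than $\varepsilon^5/(2\sqrt{BM'_i})\ge3a_i$ from $Z$, and no kink separates $z'$ from $z^\circ$. In both cases the two gates differ by at most $C\varepsilon$ on all but $C\varepsilon L$ layers. Therefore
\begin{equation}\label{eq:gates}
|D-D'|_*\le C\sqrt\varepsilon,
\end{equation}
provided that the string is long enough.

\emph{(d) The number of bits.} The path $z'$ and the set $O'$ do not depend on the strings of steps $j,\dots,k$. They depend on a part of the code that has at most $e^{C'_jn\lambda}$ values, where $C'_j$ is determined by $R$, $k$ and $C_0,\dots,C_{j-1}$. Fix this part.

Consider a layer $\ell\ge1$ such that the state at layer $\ell-1$ obeys the bounds with $2R$. Put $x=\phi(h'_{\ell-1})$. Condition on $\mathcal F_{\ell-1}$ and on the restriction of $X_\ell$ to $x^\perp$. Then $w=X_\ell x$ has independent Gaussian coordinates with densities at most $2R\sqrt L$. Moreover,
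\[
z'_\ell=\text{const}+w+\Delta'_\ell x/L .
\]
On the set $\|X_\ell\|_\op\le L^{-1/4}$, the gradients of the earlier steps at layer $\ell$ are Lipschitz functions of $X_\ell$, because their gates are $\mathcal F_{\ell-1}$-measurable. So the last term is a $(C/L)$-Lipschitz function of $w$ on this set.

Let $S\subset O'$, and condition also on the coordinates of $w$ outside $S$. The map $w_S\mapsto z'_{\ell,S}$ shrinks distances by a factor of at most $2$, so taking preimages multiplies volumes by at most $2^{|S|}$. Hence the conditional probability that $\|X_\ell\|_\op\le L^{-1/4}$ and all coordinates in $S$ are within $\theta$ of $Z$ is at most $(C\varepsilon^{70})^{|S|}$.

Let $\kappa_\ell$ be the number of bits requested at layer $\ell$, set to zero if one of the bounds just used fails. Summing over $S$ gives $\E[2^{\kappa_\ell}\mid\mathcal F_{\ell-1}]\le(1+C\varepsilon^{70})^{|O'|}$. Also $L|O'|\le B\varepsilon^{-5}\sum_iM'_i\le4\varepsilon^{-45}n$. Thus $\E\,2^{\sum_\ell\kappa_\ell}\le e^n$. Layer $0$ requests at most $n$ bits. Choose $C_j$ large in terms of $C'_j$. By Markov's inequality and a union bound, the string is then long enough outside probability $e^{-n\lambda}$. This fixes $C_0,\dots,C_k$ successively, independently of $\lambda$ and of the constants in $A$.

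\emph{(e) Jacobians and gradients.} For a unit vector $p$, put $p'_\ell=J'^{\pi}_\ell p$. The difference $(J^\pi-J'^{\pi})p$ has the form required by Corollary~\ref{cor:stab}, with
\[
F_\ell=\sum_{m\le\ell}\Big[\big(X_m+\tfrac1L\Delta_m\big)(D-D')_{m-1}\,p'_{\pi(m)}+\tfrac1L(\Delta_m-\Delta'_m)D'_{m-1}\,p'_{\pi(m)}\Big].
\]
Since \eqref{eq:gates} controls every coordinate, \eqref{eq:basic} gives
\[
\frac1L\sum_m\|(D-D')_{m-1}\,p'_{\pi(m)}\|^2\le|D-D'|_*^2\,\big\|\max\nolimits_\ell|p'_\ell|\big\|^2\le A\varepsilon .
\]
Lemma~\ref{lem:mart}(a), Corollary~\ref{cor:stab} and a net of vectors $p$ now give $\max_\ell\|J^\pi_\ell-J'^{\pi}_\ell\|_\op\le A\sqrt\varepsilon$. For $j<k$ we have $g_\ell=J_{0,\ell}^{-\top}g_0$, and the inverses are bounded by $A$. Hence
\[
\max\nolimits_\ell\|g_\ell-g'_\ell\|\le A\sqrt\varepsilon\le\varepsilon_j^{1/4}=\varepsilon_{j+1}^{400}.
\]
This is the assumption needed for step $j+1$.

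\paragraph{Step 5: Summation.}
Start from the code of Step 3 and descend through the levels. The descent to level $\lambda$ changes each quantity by at most $C\exp\big(-\lambda/(4\cdot1600^{k+1})\big)$. For large $\lambda_0$, the sum of these errors over the levels at least $\lambda$ is at most $e^{-c\lambda}$. In particular, the bounds with $3R/2$ and $2R$ assumed in Steps 2 and 4 hold throughout the descent. The failure probabilities sum to $O(e^{-n\lambda_0})$, which tends to zero.
\end{proof}

\section{Convergence of the Feature-Learning Dynamics}\label{app:conv}

\subsection{Limits of finite programs}

A \emph{program vector} is obtained from $v$ and the columns of $U$ by a fixed finite sequence of operations of two kinds: coordinatewise Lipschitz maps, and multiplication by $X_I$ or $X_I^\top$ for a dyadic interval $I$. Its \emph{limit} in $\mathcal H$ is obtained by applying the same operations to $\sV$ and $\sU$, with $\sX_I$ and $\sX_I^*$ in place of the matrices.

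We use the Master Theorem \cite[Theorem 2.10 and Remark 2.12]{TP3}. It concerns a fixed program with Gaussian initial vectors, independent matrices $W$ having i.i.d.\ $\mathcal N(0,\sigma_W^2/n)$ entries, and polynomially bounded nonlinearities. It states that coordinate averages of polynomially bounded functions of the program vectors converge almost surely to expectations over limit variables. The limit of $Wy$ is the sum of a Gaussian part and a correction. The Gaussian parts have covariances $\sigma_W^2\E[YY']$. They are independent of the initial variables, and independent between different matrices and between $W$ and $W^\top$. The correction lies in the span of the limits $Y_j$ of the earlier arguments of $W^\top$. Its inner product with $Y_j$ equals that of $Y$ with the Gaussian part of $W^\top y_j$.

To apply the theorem, pass to a common dyadic partition. The matrices $X_I$ of its cells are independent, with entry variances $(|I|+o(1))/n$. The $o(1)$ is harmless, because operator norms are bounded and the maps are Lipschitz. The Gaussian parts can be realized as $\sS(1_IY)$ and $\sT(1_IY)$. The variable $\int_I(\sT^*Y)_t\,dt$ has inner product $\E[Y\,\sT(1_IY')]$ with any $Y'$. This vanishes by independence when $Y'$ is orthogonal to all $Y_j$. So this variable is the correction, and \eqref{eq:X} reproduces the limits of the Master Theorem.

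Write $y\cv Y$ if, for every $\delta>0$, there is a program vector that is within $\delta$ of $y$ w.h.p.\ and whose limit is within $\delta$ of $Y$. We use the following consequences.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item Finitely many such vectors converge jointly in $W_2$, in probability. In particular, $\|1_Sy\|\to0$ in probability for random sets $S$ of size $o(n)$.
\item The relation is preserved by Lipschitz maps, by $X_I$ and $X_I^\top$, and by multiplication by convergent scalars. By truncation, it is also preserved by coordinatewise products in which one factor is uniformly bounded.
\item Suppose $y^N\cv Y^N$ and $\|y-y^N\|\le\delta_N$ w.h.p., where $\delta_N\to0$. Then $Y^N$ is Cauchy by (P1), and $y\cv\lim Y^N$.
\item If the arguments of $\Delta^k_{\lfloor tL\rfloor}$ converge to those of $\Gamma^k_t$ and $y\cv Y$, then $\Delta^k_{\lfloor tL\rfloor}y\cv\Gamma^k_tY$. The same holds for the transpose.
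\end{enumerate}
For (P4), truncate the arguments. By (P1), this changes both operators arbitrarily little in Hilbert--Schmidt norm. Then approximate $Q_k$ uniformly on a compact set by a polynomial. This leaves a finite sum of rank-one operators, to which (P1) and (P2) apply.

We call a path $y$ \emph{equicontinuous} if, for every $\delta>0$, there is $\tau>0$ such that w.h.p.\ $\|y_\ell-y_m\|\le\delta$ whenever $|\ell-m|\le\tau L$.

We prove Theorem~\ref{thm:main} by induction on $k$. Assume that, for each $j<k$, the limit is defined, the paths $h^j$ and $g^j$ are equicontinuous, $(\mathrm H_j^+)$ holds, and
\begin{equation}\label{eq:ind}
h^j_{\lfloor tL\rfloor}\cv H^j_t,\qquad g^j_{\lfloor tL\rfloor}\cv G^j_t\qquad\text{for all }t\in[0,1].
\end{equation}
Then $\chi^j\to\mathring\chi^j$, $h^k_0\cv H^k_0$ and $v^k\cv G^k_1$, so $(\mathrm H_k)$ holds. The path $\Delta^k$ is equicontinuous in Frobenius norm. By (P4), $X^k_I=\sum_{\ell\in I}X^k_\ell$ and its transpose therefore act in the limit as $\sX^k_I$ and its adjoint.

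From now on we omit the index $k$ on $h,g,D,\Delta,H,G$. Tildes denote the process given by Proposition~\ref{prop:code} at level $\lambda$. As before, $A=e^{C\sqrt\lambda}$, and estimates on this process are obtained by a union bound over its family.

\subsection{Forward pass}

The path $\tilde h$ is bounded by $A$ and has H\"older constant at most $A$. Since $\lambda$ is arbitrary, $h$ is bounded w.h.p.\ and equicontinuous. Apply Corollary~\ref{cor:stab} to $\tilde h-\tilde h^{\pi_N}$, with
\[
F_\ell=\sum_{m\le\ell}\tilde X_m\big(\phi(\tilde h_{m-1})-\phi(\tilde h_{\pi_N(m)})\big),
\]
which Lemma~\ref{lem:mart} bounds by $AN^{-1/3}$. This gives, w.h.p.,
\[
\max\nolimits_\ell\|h_\ell-h^{\pi_N}_\ell\|\le Ce^{-c\lambda}+AN^{-1/3}.
\]
For fixed $N$, the grid values of $h^{\pi_N}$ converge to those of the forward Euler scheme in Definition~\ref{def:nfd}. Let $N\to\infty$ and then $\lambda\to\infty$. By (P3) and equicontinuity, these schemes converge uniformly to a continuous path $H$, and $h_{\lfloor tL\rfloor}\cv H_t$ for all $t$.

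Suppose $Z\ne\emptyset$. We may assume that $\phi$ is nonconstant, since otherwise we can take $Z=\emptyset$. Then $\phi(H_0)\ne0$ by part 2 of Assumption~\ref{ass}. In case (a) this is shown in Appendix~\ref{app:nondeg}, using only the steps before $k$. Lemma~\ref{lem:growth} with $\nu_\ell=\|\phi(\tilde h_\ell)\|$ gives
\[
\|\phi(h_\ell)\|\ge A^{-1}\big(\|\phi(h_0)\|-Ce^{-c\lambda}\big)-Ce^{-c\lambda}.
\]
For a large fixed $\lambda$, the right side is bounded below w.h.p.\ by a positive constant. Thus $(\mathrm H_k^+)$ holds.

\subsection{Backward increments}

For a dyadic interval $I$, put $P_I=\sum_{\ell\in I}D_{\ell-1}(X^k_\ell)^\top$. Then $\mathrm{Id}+P_I^\top$ is the final value of $J^\pi$ for the partition $\pi=\{I\}$. Hence $\|P_I-\tilde P_I\|_\op\le e^{-c\lambda}$ and $\|P_I\|_\op\le C$ w.h.p. Our goal is to show that $y\cv Y$ implies $P_Iy\cv\sP^k_IY$.

Define the Riemann sums
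\[
P^N_I=\sum_{\ell\in I}\operatorname{diag}\phi'_N(h_{\pi_N(\ell)})\,(X^k_\ell)^\top .
\]
By (P2), $P_I^Ny$ converges to the corresponding sum in \eqref{eq:P}.

\begin{lemma}\label{lem:l1}
For each sufficiently large $N$, w.h.p.\ $\|(P_I-P_I^N)y\|_1\le N^{-c}\|y\|$ for all $y$. Moreover, $H_t\notin Z$ almost surely for almost every $t$.
\end{lemma}

\begin{proof}
Choose a level $\lambda\le C\log N$ with $e^{-c\lambda}\le N^{-2}$, so that $A=N^{o(1)}$. Put $a=N^{-1/8}$ and $\varepsilon=N^{-1/300}$.

If $Z\neq\emptyset$, apply \eqref{eq:spread} to $\tilde h$ with $N_i=B$. It shows that all but $C\varepsilon^{27}n$ coordinates are $B$-spread. Since $\varepsilon^5/(2\sqrt B)\ge2a$, the value $\tilde h_{\ell,i}$ is within $2a$ of $Z$ for at most a fraction $C\varepsilon$ of the pairs $(\ell,i)$. By Markov's inequality, $h_{\ell,i}$ is within $a$ of $Z$ for at most a fraction $C\varepsilon$ of them. Testing against a Lipschitz bump around $Z$ gives $\int_0^1\PP(H_t\in Z)\,dt\le C\varepsilon$. Letting $N\to\infty$ proves the second claim.

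The function $\phi'_N$ is bounded and $(C/a)$-Lipschitz. It is within $Ca$ of $\phi'$ at points farther than $a$ from $Z$. So the predictable matrices $F_\ell=\tilde D_{\ell-1}-\operatorname{diag}\phi'_N(\tilde h_{\pi_N(\ell)})$ satisfy
\[
\frac1{nL}\sum_\ell\|F_\ell\|_F^2\le C\big(\varepsilon+a^2+a^{-2}(N^{-4}+A^2N^{-2/3})\big)\le C\varepsilon .
\]
By Lemma~\ref{lem:mart}(a), and Cauchy--Schwarz for the drift, $\|\sum_{\ell\in I}\tilde X_\ell F_\ell p\|\le A\sqrt\varepsilon$ for all $p\in\{\pm1\}^n$. By duality, $\|(\tilde P_I-\tilde P_I^N)y\|_1\le A\sqrt\varepsilon\|y\|$. Finally, summing over the at most $N$ cells gives $\|(\tilde P_I^N-P_I^N)y\|_1\le CNa^{-1}N^{-2}\|y\|$.
\end{proof}

To pass from $\|\cdot\|_1$ to $\|\cdot\|$, we must exclude concentration on a small set of neurons.

\begin{lemma}\label{lem:spikes}
Let $y\cv Y$. Let $S\subset[n]$ be a random set with $|S|\le\alpha n$, where $\alpha\to0$ is deterministic. Then $\|1_SP_Iy\|\to0$ in probability.
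\end{lemma}

\begin{proof}
Since $P_I$ is bounded, we may assume that $y$ is a program vector. Constants may now depend on $y$. There are $e^{o(n)}$ possible sets $S$. So Lemmas~\ref{lem:mart}(b) and \ref{lem:spread} apply to all of them at once, w.h.p., with $u=o(n)$.

\emph{Step 1: Paths generated by program vectors.}
Let $w_\ell=\sum_{m\le\ell}X_m\bar x_m$, where $\bar x_m$ equals a program vector on each cell of a fixed dyadic partition. Refine the partition so that these vectors are functions of $U$, $v$ and the cell sums $X_{I'}$. Take independent copies $X''_{I'}$ of the cell sums, and put
\[
X'_m=X_m+(X''_{I'}-X_{I'})/\#I'\qquad(m\in I'),
\]
where $\#I'$ is the number of layers in $I'$. The sequence $(X'_m)$ has the law of $(X_m)$ and is independent of $\bar x$.

Let $w'_\ell=\sum_{m\le\ell}X'_m\bar x_m$. The path $w-w'$ is linear on each cell, with total increment $(X_{I'}-X''_{I'})\bar x$. This vector has norm $o(1)$ on $S$, because it is a program vector minus a vector with conditionally i.i.d.\ Gaussian entries. By \eqref{eq:basic}, the total energy of $w-w'$ on $S$ is $o(n)$. Applying Lemma~\ref{lem:mart}(b) to $w'$ conditionally on $\bar x$, we get w.h.p.
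\begin{equation}\label{eq:w}
\sum_{i\in S'}\big(\En_{N_i}(w_i)+\En_{N_i}(w'_i)\big)\le C\sum_{i\in S'}N_i+o(n)\qquad\text{for all $S'\subset S$ and $(N_i)$}.
\end{equation}
Here $C$ depends only on a bound for $\max_m\|\bar x_m\|$. The same holds with $X_m^\top$ in place of $X_m$.

\emph{Step 2: The features are close to such a path.}
Let $\delta>0$. We claim that $\bar x$ can be chosen so that $r=h-w'$ satisfies, w.h.p.,
\begin{equation}\label{eq:r}
\sum_{i\in S'}\En_{N_i}(r_i)\le\delta^2\Big(n+\sum_{i\in S'}N_i\Big)\qquad\text{for all $S'\subset S$ and $(N_i)$}.
\end{equation}
Take a large level $\lambda$, and let $\pi=\pi_{N_0}$ with $N_0$ within a factor $2$ of $e^{c\lambda/2}$. On each cell, let $\bar x_m$ be a program vector within $e^{-c\lambda}$ of $\phi(h_{\pi(m)})$. Then $\|\bar x_m\|\le C$, and $\|\bar x_m\|\ge1/(2R)$ if $Z\ne\emptyset$.

Let $q_\ell=h_0+\frac1L\sum_{m\le\ell}\Delta_m\phi(h_{m-1})$. By equicontinuity, (P1), (P4) and \eqref{eq:basic}, its total energy on $S$ is $o(n)$. With $\tilde q$ defined in the same way,
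\[
h-q-w=(h-\tilde h)-(q-\tilde q)+\sum_{m\le\cdot}X_m\big(\phi(\tilde h_{m-1})-\phi(\tilde h_{\pi(m)})\big)+\sum_{m\le\cdot}X_m\big(\phi(\tilde h_{\pi(m)})-\bar x_m\big).
\]
In the norm $\tn\cdot$, the first two terms are at most $Ce^{-c\lambda}$ and the third is at most $AN_0^{-1/3}$. For the fourth, fix a cell $I'$. By Lemma~\ref{lem:mart}(c) and a net, the linear map sending $x$ to the path $\sum_{m\in I',\,m\le\cdot}X_mx$ has norm at most $C$ w.h.p. So the fourth term is at most $CN_0e^{-c\lambda}$. All four bounds tend to zero as $\lambda\to\infty$, which proves \eqref{eq:r}.

\emph{Step 3: On $S$, the gates are close to step functions with few steps.}
Fix a small $\varepsilon$, and let $\delta$ be small in terms of $\varepsilon$. Let $B'$ be the power of two in $[\varepsilon^{-12},2\varepsilon^{-12})$. Let $\bar N\ge\max(\varepsilon^{-2},N_0/\varepsilon)$ be a fixed power of two. For $i\in S$, let $N_i$ be the least resolution $N\ge\bar N$ such that either $N>\varepsilon^{20}L$, or
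\[
h_i\text{ is $N$-spread}\quad\text{and}\quad\En_{B'N}(h_i)\le C_*B'N .
\]
The spreading condition is omitted if $Z=\emptyset$. The constant $C_*$ is large in terms of the constant in \eqref{eq:w}.

If $N_i>\bar N$, then one of the two conditions fails at $N_i/2$. Lemma~\ref{lem:spread} and \eqref{eq:r} bound the sum of the resolutions at which the first condition fails. Equations \eqref{eq:w} and \eqref{eq:r} do the same for the second. Since $\bar N|S|=o(n)$, we obtain $\sum_{i\in S}N_i\le C_\varepsilon\delta^2n$ w.h.p.

If $N_i>\varepsilon^{20}L$, put $N'_i=L'$, so that the $N_i'$-blocks are single layers. Otherwise put $N'_i=B'N_i$. In the latter case, at most $4C_*\varepsilon^{-10}N_i$ of the $N'_i$-blocks have $\osc h_i>\varepsilon^5/(2\sqrt{N_i})$, and these contain at most $C\varepsilon^2L$ layers. Also, $h_i$ is within $\varepsilon^5/(2\sqrt{N_i})$ of $Z$ on at most $C\varepsilon L$ layers.

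On each $N'_i$-block, let $D'_i$ be the first value of the gate of coordinate $i$, rounded to $\varepsilon\mathbb Z$. Set $D'_i=0$ for $i\notin S$. The preceding bounds give
\begin{equation}\label{eq:step}
|1_SD-D'|_*\le C\sqrt\varepsilon,\qquad\sum_{i\in S}N'_i\le C_\varepsilon\delta^2n .
\end{equation}
For small $\delta$, the triple $(S,N',D')$ therefore belongs to a deterministic set of size $e^{Cn}$, with $C$ independent of $\varepsilon$.

\emph{Step 4: Conclusion.}
Apply Proposition~\ref{prop:code} at a new level $\lambda$, unrelated to the one in Step 2. Use Lemma~\ref{lem:mart}(a) with a union bound over its family, the triples $(S,N',D')$, and a net of unit vectors. By \eqref{eq:step},
\[
\Big\|\sum_{\ell\in I}X_\ell\,(1_S\tilde D-D')_{\ell-1}\Big\|_\op\le C\sqrt\lambda\,\big(e^{-c\lambda}+\sqrt\varepsilon\big).
\]
Next, let $b_\ell=\sum_{m\in I,\,m\le\ell}X_m^\top y$. By Cauchy--Schwarz over the blocks, the square of the $i$th coordinate of $\sum_{\ell\in I}D'_{\ell-1}X_\ell^\top y$ is at most $C\En_{N'_i}(b_i)$. By \eqref{eq:w} and \eqref{eq:step}, this vector has norm at most $C_\varepsilon\delta+o(1)$.

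Finally, the drift part $\frac1L\sum_{\ell\in I}\tilde D_{\ell-1}\tilde\Delta_\ell^\top y$ has norm at most $Ce^{-c\lambda}+o(1)$ on $S$, by equicontinuity, (P1) and (P4). Altogether, w.h.p.,
\[
\|1_SP_Iy\|\le C\sqrt\lambda\,\big(e^{-c\lambda}+\sqrt\varepsilon\big)+C_\varepsilon\delta+o(1).
\]
Choose $\lambda$ large, then $\varepsilon$ small, and then $\delta$ small.
\end{proof}

Now let $y\cv Y$. By Lemma~\ref{lem:l1} and (P1), the sums in \eqref{eq:P} are Cauchy in $L^1(\Omega)$, so $\sP^k_IY$ exists. Let $\tau_b$ denote truncation to $[-b,b]$. Since $\|\tau_bz-\tau_bz'\|^2\le2b\|z-z'\|_1$, property (P3) gives $\tau_bP_Iy\cv\tau_b\sP^k_IY$.

W.h.p., at most $Cn/b^2$ coordinates of $P_Iy$ exceed $b$ in absolute value. By Lemma~\ref{lem:spikes}, which holds along every subsequence, a diagonal argument gives
\[
\lim_{b\to\infty}\limsup_{n,L}\PP\big(\|P_Iy-\tau_bP_Iy\|>\delta\big)=0\qquad\text{for every }\delta>0 .
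\]
By (P1), the variables $\tau_b\sP_I^kY$ are bounded in $\mathcal H$, so they converge in $\mathcal H$ to $\sP_I^kY$. Given $\delta>0$, fix $b_0$ such that $\|\tau_b\sP_I^kY-\tau_{b_0}\sP_I^kY\|_{\mathcal H}<\delta$ for all $b\ge b_0$. Then (P1) and the last display show that $\|P_Iy-\tau_{b_0}P_Iy\|\le2\delta$ w.h.p. Hence
\begin{equation}\label{eq:Pconv}
P_Iy\cv\sP^k_IY .
\end{equation}

\subsection{Backward pass}

Apply Corollary~\ref{cor:stab} to $(\tilde J-\tilde J^\pi)p$ as in the forward pass, with $F_\ell=\sum_{m\le\ell}\tilde X_m\tilde D_{m-1}(\tilde J_{m-1}-\tilde J_{\pi(m)})p$. For each grid point $s$ of $\pi_N$, with $\pi$ the restriction of $\pi_N$ to $(s,1]$, this gives w.h.p.
\[
\|J_{\lfloor sL\rfloor,L}-J^\pi_L\|_\op\le Ce^{-c\lambda}+AN^{-1/3}.
\]
We have $g_{\lfloor sL\rfloor}=J_{\lfloor sL\rfloor,L}^\top v^k$. The vector $(J^\pi_L)^\top v^k$ is obtained by applying the operators $\mathrm{Id}+P_I$ for $I\in\pi$, starting from the last cell. By \eqref{eq:Pconv}, it converges to the value at $s$ of the backward Euler scheme in Definition~\ref{def:nfd}.

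The path $J_{0,\ell}$ is bounded and equicontinuous in operator norm, by the corresponding bounds on $\tilde J$. Choosing $\lambda$ with $Ae^{-c\lambda}\le\frac12$ shows that $J_{0,\ell}^{-1}$ is bounded as well. Hence $g_\ell=J_{0,\ell}^{-\top}J_{0,L}^\top v^k$ is bounded and equicontinuous. By (P3), the backward schemes converge uniformly to a continuous path $G$, and $g_{\lfloor tL\rfloor}\cv G_t$ for all $t$.

This proves \eqref{eq:ind} for $j=k$ and closes the induction. The three conclusions of Theorem~\ref{thm:main} follow from \eqref{eq:ind}, (P1) and equicontinuity. \qed

\section{Nondegeneracy for Stream SGD}\label{app:nondeg}

We prove Proposition~\ref{prop:nondeg}. A step with $\mathring\chi^j=0$ has no effect on later steps. We may therefore delete such steps and assume $\mathring\chi^j\ne0$ for all $j<k$.

\paragraph{Conditional Gaussian structure.}
Let $\mathcal S_j$ be the subspace of those $F\in L^2([0,1];\mathcal H)$ with $F_t\in\operatorname{span}\{\phi(H^i_t):i<j\}$ for almost every $t$. Define $\mathcal T_j$ in the same way with $G^i_t$. The orthogonal projections onto these subspaces act pointwise in $t$. Put
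\[
\mathcal G_j=\sigma(\sU,\sV,\sS\mathcal S_j,\sT\mathcal T_j),\qquad
\mathcal G_j^+=\sigma(\sU,\sV,\sS\mathcal S_{j+1},\sT\mathcal T_j).
\]
Let $\alpha_j(t)$ be the distance in $\mathcal H$ from $\phi(H^j_t)$ to the span of $(\phi(H^i_t))_{i<j}$. Let $\gamma_j(t)$ be the distance from $G^j_t$ to the span of $(G^i_t)_{i<j}$. We claim the following for every step $j$ that has been constructed.
\begin{enumerate}[label=(\Roman*),leftmargin=*]
\item $H^j_t$ is $\mathcal G^+_j$-measurable. Given $\mathcal G_j$, it is Gaussian with variance $\int_0^t\alpha_j(s)^2\,ds$.
\item $G^j_t$ is $\mathcal G_{j+1}$-measurable. Given $\mathcal G^+_j$, it is Gaussian with variance $\int_t^1\phi'(H^j_s)^2\gamma_j(s)^2\,ds$.
\end{enumerate}

We argue by induction on $j$. Suppose $Y$ is measurable with respect to $\mathcal G_j$ and the range of $\sS$. For $F\perp\mathcal T_j$, the centered variable $\sT F$ is independent of $Y$, so $\sT^*Y\in\mathcal T_j$. Hence $\sX^j_IY-\sS(1_IY)$ is $\mathcal G_j$-measurable. Apply this along the forward Euler scheme and pass to the limit. We find that $H^j_t-\sS(1_{[0,t]}\phi(H^j))$ is $\mathcal G_j$-measurable. Splitting $\phi(H^j)$ along $\mathcal S_j$ and its orthogonal complement gives (I).

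Similarly, suppose $Y$ is measurable with respect to $\mathcal G^+_j$ and the range of $\sT$. Then $(\sX^j_I)^*Y-\sT(1_IY^\perp)$ is $\mathcal G^+_j$-measurable, where $Y^\perp$ is the component of the constant path $Y$ orthogonal to $\mathcal T_j$. For $F\perp\mathcal T_j$, the process $B^F_t=\sT(1_{[0,t]}F)$ is Gaussian, has independent increments, and is independent of $\mathcal G_j^+$.

By Lemma~\ref{lem:l1} and continuity of $H^j$, the step functions $\phi'_M(H^j_s)$ in \eqref{eq:P} converge to $\phi'(H^j)$ in $L^2(dt\otimes\PP)$. So $\sP^j_IY$ is a $\mathcal G_j^+$-measurable variable plus the conditional Wiener integral $\int_I\phi'(H^j_s)\,dB^{Y^\perp}_s$. Passing to the limit along the backward Euler scheme, $G^j_t$ is a $\mathcal G_j^+$-measurable variable plus $\int_t^1\phi'(H^j_s)\,dB_s^{(G^j)^\perp}$. This gives (II).

\paragraph{Induction on the step.}
We prove the following statement $(\mathrm N_k)$: the vector $(\sU,G^0_0,\dots,G^{k-1}_0)$ has full support in $\R^{d+k}$, and the variables $\sV,H^0_1,\dots,H^{k-1}_1$ are linearly independent. It holds for $k=0$, and it involves only the steps before $k$.

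Assume $(\mathrm N_k)$. For $m\le k$,
\[
H^m_0=\frac{\sU\cdot x^m}{\sqrt d}-\frac{\eta_c}d\sum_{j<m}\mathring\chi^j\,(x^j\cdot x^m)\,G^j_0 .
\]
These linear forms in $(\sU,G^0_0,\dots,G_0^{k-1})$ are linearly independent. Indeed, a relation with coefficients $b_m$ gives $\sum_mb_mx^m=0$ and $x^j\cdot\sum_{m>j}b_mx^m=0$ for each $j<k$. Expanding the square then gives
\[
0=\Big|\sum_mb_mx^m\Big|^2=\sum_mb_m^2|x^m|^2 ,
\]
so all $b_m$ vanish. Thus $(H^0_0,\dots,H^k_0)$ has full support. Since $\phi$ is continuous and nonconstant, $\phi(H^0_0),\dots,\phi(H^k_0)$ are linearly independent. In particular $\phi(H^k_0)\ne0$, and Appendix~\ref{app:conv} constructs step $k$.

By continuity, $\alpha_k>0$ near $0$. By (I), for $t>0$ the variable $H^k_t$ is a nondegenerate Gaussian given $\mathcal G_k$. So neither $H^k_t$ nor $\phi(H^k_t)$ is $\mathcal G_k$-measurable. This gives the linear independence in $(\mathrm N_{k+1})$, and shows that $\alpha_k(t)>0$ for all $t$.

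The variables $G^m_1=\sV-\eta_c\sum_{j<m}\mathring\chi^jH^j_1$, for $m\le k$, are linearly independent by $(\mathrm N_k)$. So $\gamma_k>0$ near $1$. The function $\phi'$ is nonzero on a set of positive measure. Hence, for $t<1$, the variance in (II) has almost surely positive conditional expectation given $\mathcal G_k$. It follows that $G^k_t$ has full conditional support given $\mathcal G_k$. Taking $t=0$ completes $(\mathrm N_{k+1})$, and we also obtain $\gamma_k(t)>0$ for all $t$.

The two Gram determinants are $\prod_{j\le k}\alpha_j(t)^2$ and $\prod_{j\le k}\gamma_j(t)^2$, so they are positive for every $t$. The Gram matrices are continuous on $[0,1]$, and are therefore uniformly positive definite. \qed

\end{document}
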